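\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{A short proof of the hardness of the $L_1-L_2$ regularization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference of the $L_1$ and $L_2$ norms is a common nonconvex substitute
for the $L_0$ norm in sparse reconstruction. Ouyang and Yates proved that
minimizing it is NP-hard, whether the linear equations are imposed exactly or
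through a least squares term, and whether or not the variables are
nonnegative. We derive all four results from one elementary norm inequality,
applied to the classical exact cover instance for $L_0$ minimization. The
proof uses no derivatives, no optimality conditions and no enumeration of sign
patterns. It covers the full parameter ranges of the original theorems and
shows that the problems are strongly NP-hard.
\end{abstract}

\section{Introduction}

Given a matrix $\bA$ and a vector $\bb$, sparse reconstruction asks for a
solution of $\bA\bx=\bb$ whose number $\norm{\bx}_0$ of nonzero entries is as
small as possible:
\begin{equation}\tag{CS}\label{CS}
\min_{\bx\in\R^n}\ \norm{\bx}_0\quad\text{subject to }\bA\bx=\bb.
\end{equation}
A reduction from exact cover by 3-sets shows that \eqref{CS} is NP-hard
\cite{Nat}; see also \cite{FR}. The difficulty persists for many continuous
substitutes for $\norm{\bx}_0$. These include the $L_p$ penalties with $0<p<1$
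\cite{CGWY,GJY}, a broad class of separable nonconvex penalties \cite{CYW},
and the ratio $L_1/L_2$ \cite{TZZ}.

This paper concerns the $L_1-L_2$ penalty \cite{ELX,YLHX}, which is not
separable. For fixed parameters $\tau,\lambda>0$, its constrained and
unconstrained models are
\begin{gather}
\min_{\bx\in\R^n}\ \norm{\bx}_1-\tau\norm{\bx}_2
\quad\text{subject to }\bA\bx=\bb,\tag{CP}\label{CP}\\
\min_{\bx\in\R^n}\ \norm{\bA\bx-\bb}_2^2
+\lambda\bigl(\norm{\bx}_1-\norm{\bx}_2\bigr).\tag{UP}\label{UP}
\end{gather}
Adding the constraint $\bx\ge\zero$ gives the problems (NCP) and (NUP).
Ouyang and Yates \cite{OY} proved that (NCP) is NP-hard for every $\tau>0$,
that \eqref{CP} is NP-hard for every $\tau\in(0,\sqrt2)$, and that \eqref{UP}
and (NUP) are NP-hard for every $\lambda>0$.

Their proof is the only earlier one that we know of. It reduces from the
partition problem and determines the minimizers of a separate relaxation for
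each model. For \eqref{CP} it splits into sign patterns, changes variables,
proves coercivity and classifies stationary points. For the unconstrained
models it first proves by cases that minimizers exist. It then solves a
Karush--Kuhn--Tucker system for (NUP), and treats \eqref{UP} by three exchange
arguments and another stationarity system. A rescaling of the data handles
$\lambda\ge2$.

\subsection{Our Contributions}

We replace these analyses by Lemma~\ref{lem}. For the incidence matrix $\bA$
of an exact cover instance, the lemma shows that each unit of negative mass in
$\bx$ adds $2$ to the $L_1$ norm but only $\sqrt2$ to a bound on the $L_2$
norm. The constrained results follow by substituting $\bA\bx=\one$
(Theorem~\ref{thm:CP}). The unconstrained results follow by the
Cauchy--Schwarz inequality and completing a square (Theorem~\ref{thm:UP}). The
only hardness result we import is the NP-completeness of exact cover by
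3-sets.

The argument also gives somewhat more than \cite{OY}. The hardness is strong
(Remark~\ref{rem:strong}), it extends to \eqref{CP} with any $\tau>0$
(Remark~\ref{rem:tau}), and the data can be chosen independently of $\lambda$
over the whole range $\lambda>0$ (Section~\ref{sec:large}).

Several ingredients come from earlier work. The instance is the one used for
\eqref{CS} in \cite{Nat}. On nonnegative vectors we use the familiar fact that
the squared Euclidean norm is superadditive, with equality for disjoint
supports; this also underlies the reductions in \cite{OY,TZZ}. Norm and
incidence conditions are used to recover an exact cover in \cite{LXX}, for a
dispersion problem. Finally, the constant $c$ in Section~\ref{sec:UP} is a
special case of the formula of Lou and Yan \cite[Lemma~1]{LY} for the proximal
operator of $L_1-\alpha L_2$, although we do not rely on that formula.

\subsection{Notation}

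We write $\one$ for the all-ones vector of the appropriate length.
Inequalities between vectors are entrywise. To \emph{solve} a problem may mean
to find its optimal value or to find an optimal solution, and our proofs cover
both meanings. An infeasible problem has optimal value $+\infty$.

\section{NP-Hardness of Constrained $L_1-L_2$ Minimization}\label{sec:CP}

An instance of \emph{exact cover by 3-sets} (X3C) consists of a ground set of
$3q$ elements, $q\ge1$, and three-element subsets $C_1,\dots,C_n$ of it. The
question is whether some of these triples partition the ground set. This
problem is NP-complete \cite[Problem SP2]{GJ}.

From now on $\bA\in\{0,1\}^{3q\times n}$ is the matrix whose $j$th column is
the indicator vector of $C_j$. The exact covers correspond to the elements of
\[
Z:=\{\bz\in\{0,1\}^n : \bA\bz=\one\}.
\]
Call $\bx\in\R^n$ a \emph{packing} if $\bx\ge\zero$ and the triples $C_j$ with
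$x_j>0$ are pairwise disjoint. Each nonzero entry of a packing $\bx$ is also
an entry of $\bA\bx$. Hence, for every $c>0$,
\begin{equation}\label{eq:cover}
\bx\text{ is a packing and }\bA\bx=c\one
\quad\Longleftrightarrow\quad \bx\in cZ.
\end{equation}

\begin{lemma}\label{lem}
For $\bx\in\R^n$, let $s:=\sum_j\max\{-x_j,0\}$ and
$r:=\norm{\bA\bx}_2/\sqrt3$. Then
\[
\norm{\bx}_1=\tfrac13\one^\top\bA\bx+2s
\qquad\text{and}\qquad
\norm{\bx}_2\le r+\sqrt2\,s.
\]
When $s=0$, the inequality is tight if and only if $\bx$ is a packing.
\end{lemma}

\begin{proof}
Every column of $\bA$ sums to $3$, so
$\frac13\one^\top\bA\bx=\sum_jx_j=\norm{\bx}_1-2s$. Next write $\bx=\bu-\bv$,
where $\bu,\bv\ge\zero$ are the positive and negative parts of $\bx$. Then
\begin{equation}\label{eq:gram}
\norm{\bA\bu}_2^2=3\norm{\bu}_2^2+\sum_{j\ne k}|C_j\cap C_k|\,u_ju_k
\ \ge\ 3\norm{\bu}_2^2,
\end{equation}
with equality exactly when $\bu$ is a packing. This proves the last assertion,
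since $\bx=\bu$ when $s=0$. In general $\norm{\bv}_2\le\norm{\bv}_1=s$, and
$\norm{\bA\bv}_2\le\sqrt3\,s$ because every column of $\bA$ has length
$\sqrt3$. So \eqref{eq:gram} gives
$\norm{\bu}_2\le\norm{\bA\bx+\bA\bv}_2/\sqrt3\le r+s$, and
\[
\norm{\bx}_2^2=\norm{\bu}_2^2+\norm{\bv}_2^2
\le(r+s)^2+s^2\le(r+\sqrt2\,s)^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:CP}
Solving \textup{(NCP)} is NP-hard for every $\tau>0$, and solving \eqref{CP}
is NP-hard for every $\tau\in(0,\sqrt2)$.
\end{theorem}

\begin{proof}
Take $\bb=\one$. By Lemma~\ref{lem}, a feasible $\bx$ has
$\norm{\bx}_1=q+2s$ and $r=\sqrt q$, and
\begin{equation}\label{eq:CP}
\norm{\bx}_1-\tau\norm{\bx}_2\ \ge\ q-\tau\sqrt q+(2-\sqrt2\,\tau)\,s.
\end{equation}
In (NCP) we have $s=0$, and in \eqref{CP} the coefficient of $s$ is positive.
In both problems the objective is therefore at least $q-\tau\sqrt q$. Equality
holds exactly when $\bx$ is a packing, which by \eqref{eq:cover} means
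$\bx\in Z$. Moreover $s$, and with it $\norm{\bx}_1$, is bounded on each
sublevel set, so the minimum is attained whenever the problem is feasible.

Thus the optimal value is $q-\tau\sqrt q$ if and only if an exact cover
exists, and in that case the optimal solutions are the exact covers. Either
the optimal value or an optimal solution decides the X3C instance.
\end{proof}

The next two remarks strengthen the theorem and are not needed for the results
of \cite{OY}.

\begin{remark}\label{rem:strong}
All entries of $\bA$ and $\bb$ are $0$ or $1$, so the hardness is strong. The
irrational threshold can also be avoided. Adding $q^2-q$ disjoint triples on
new elements preserves the answer to X3C and replaces $q$ by $q^2$. For
rational $\tau$ the threshold is then rational, with polynomially bounded
numerator and denominator.
\end{remark}

\begin{remark}\label{rem:tau}
Problem \eqref{CP} is strongly NP-hard for every $\tau>0$. Fix an integer
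$k>\tau^2/2$, and use the variable $(\bx^1,\dots,\bx^k)\in\R^{kn}$ with the
constraints $\bA\bx^1=\one$ and $\bx^1=\dots=\bx^k$. The objective becomes
$k\bigl(\norm{\bx^1}_1-(\tau/\sqrt k)\norm{\bx^1}_2\bigr)$, and the proof
above applies because $\tau/\sqrt k<\sqrt2$.
\end{remark}

\section{NP-Hardness of Unconstrained $L_1-L_2$ Minimization}\label{sec:UP}

We keep the matrix $\bA$. When exact covers exist, passing from the equations
to a least squares term turns out only to rescale the optimal solutions.

\subsection{NP-Hardness of the (UP) and (NUP) instances}

\begin{theorem}\label{thm:UP}
Solving \eqref{UP} and solving \textup{(NUP)} are both NP-hard for every
$\lambda>0$.
\end{theorem}

\begin{proof}
Take $\bb=\beta\one$ for an integer $\beta>\lambda/6$, let $f$ be the common
objective function of the two problems, and put
\[
c:=\beta-\frac\lambda6+\frac{\lambda}{6\sqrt q}>0,
\qquad f^*:=3q(\beta^2-c^2).
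\]
Given $\bx\in\R^n$, let $t:=\norm{\bA\bx}_2/\sqrt{3q}$, so that
$r=\sqrt q\,t$ in Lemma~\ref{lem}. The Cauchy--Schwarz inequality gives
$\one^\top\bA\bx\le3qt$, with equality exactly when $\bA\bx=t\one$. We expand
the least squares term, apply Lemma~\ref{lem}, and then use this bound
together with $2\beta-\lambda/3>0$:
\begin{align}
f(\bx)
&\ge 3q(t^2+\beta^2)-\Bigl(2\beta-\frac\lambda3\Bigr)\one^\top\bA\bx
   -\lambda\sqrt q\,t+\lambda(2-\sqrt2)\,s\notag\\
&\ge 3q(t^2+\beta^2)-6qct+\lambda(2-\sqrt2)\,s\notag\\
&= f^*+3q(t-c)^2+\lambda(2-\sqrt2)\,s.\label{eq:UP}
\end{align}
Hence $f(\bx)\ge f^*$. Equality holds exactly when $s=0$, $t=c$ and both
inequalities are tight, that is, when $\bx$ is a packing with $\bA\bx=c\one$.
By \eqref{eq:cover} these are the points of $cZ$, and they are feasible for
both problems. By \eqref{eq:UP}, $t$ and $s$ are bounded on each sublevel set
of $f$. So is $\norm{\bx}_1\le qt+2s$, and both minima are attained.

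Thus each problem has optimal value $f^*$ if and only if an exact cover
exists, and in that case the support of every optimal solution indexes an
exact cover. Either the optimal value or an optimal solution decides the X3C
instance.
\end{proof}

For fixed $\lambda$ we may take $\beta$ constant, so the hardness is again
strong. If $\lambda$ is rational, the padding in Remark~\ref{rem:strong} makes
$c$ and $f^*$ rational as well.

\subsection{Instances that do not depend on $\lambda$}\label{sec:large}

Because $\lambda$ is a tuning parameter, Ouyang and Yates distinguish the
range $\lambda<2$, in which their data do not depend on $\lambda$, from the
range $\lambda\ge2$, in which they do. In our proof the data $(\bA,\one)$ of
Section~\ref{sec:CP} serve for all $\lambda<6$. The data $(\bA,q\one)$ serve
for every fixed $\lambda>0$. Indeed, the proof applies with $\beta=q$ whenever
$q>\lambda/6$. The remaining X3C instances have a ground set of bounded size
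and can be decided by exhaustive search.

\section{Concluding Remarks}

The standard hard instance for \eqref{CS} is also hard for all four $L_1-L_2$
models, and one inequality accounts for this. The size of the sets matters
only for the NP-completeness of X3C: the estimates hold for sets of any common
size $d$, with $3$ replaced by $d$ and $6$ by $2d$. For $d=1$ and $\beta=1$,
with each singleton listed twice, they recover the optimal values and optimal
sets of the relaxations studied in \cite{OY}.

Our results concern exact global minimization. We have not addressed the
complexity of approximate solutions, a question raised in \cite{OY}.

\end{document}
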